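# Leave-one-out selection of kernel rules with reject option: the critical exponent is 7/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbei and Wegkamp tune a kernel classifier with reject option in two ways, by data splitting and by leave-one-out. Their oracle inequality covers the first method and depends on the number $M$ of candidates only through $\log M$. We determine how many candidates the second method can handle when neither the distribution nor the dimension is restricted.

For each large sample size $n$ we construct a distribution with noiseless labels, in dimension polynomial in $n$, together with $O(n^{7/2})$ Gaussian kernel rules. One rule has expected risk $O(1/n)$. Yet with probability at least $1/10$, the risk of every leave-one-out minimizer is bounded away from zero.

The exponent is sharp. Fix $\varepsilon,\delta>0$. For every non-negative kernel and every distribution, the leave-one-out estimate understates the risk by more than $\varepsilon$ with probability at most $C(\varepsilon,\delta)n^{-7/2+\delta}$. Hence selection among $n^{7/2-\delta}$ such rules is asymptotically as good, in expected risk, as the best of them trained on $n-1$ observations. The proof reduces the problem to a Littlewood–Offord inequality for vectors in convex position.

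*Running title:* Leave-one-out selection of kernel rules

*MSC Subject classification:* Primary 62H30; secondary 62G05, 60E15.

*Keywords and phrases:* classification, convex position, cross-validation, kernel rules, Littlewood–Offord problem, reject option.

## 1 Introduction

A classifier with reject option is a map $f:\mathcal X\to\{0,1,R\}$, where $R$ means that no decision is taken. Following Chow (1970), we charge $1$ for a wrong decision and $d\in(0,1/2]$ for a rejection. Writing $\ell$ for this loss, the risk on a random pair $(X,Y)\in\mathcal X\times\{0,1\}$ is

$$L_d(f)=\mathbb E\,\ell(f(X),Y)=d\,\mathbb P\{f(X)=R\}+\mathbb P\{f(X)\notin\{Y,R\}\}.$$

Ordinary classification corresponds to $d=1/2$.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. By a *kernel* we mean any measurable $K:\mathcal X\times\mathcal X\to[0,\infty)$. It may depend on $n$ but not on the data. Define the votes and the kernel rule by

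$$V_t(x)=\sum_{i=1}^nK(x,X_i)(Y_i-t),\qquad 
\widehat f(x)=\begin{cases}0&\text{if }V_d(x)<0\\ 1&\text{if }V_{1-d}(x)>0\\ R&\text{otherwise.}\end{cases}\tag{1}$$

This is Chow's rule with the Nadaraya–Watson estimate in place of $\eta(x)=\mathbb P\{Y=1|X=x\}$. The main example is the Gaussian kernel on the first $k$ coordinates,

$$K_{k,h}(x,x')=\exp\Big\{-h^{-2}\sum_{l\le k}(x_l-x_l')^2\Big\}.$$

Let $\widehat f_{-i}$ be the rule computed without $Z_i$. The leave-one-out estimate of $L_d(\widehat f)$ is

$$\widehat L=\frac1n\sum_{i=1}^n\ell\big(\widehat f_{-i}(X_i),Y_i\big).$$

Given $M$ kernels, with rules $\widehat f_j$ and estimates $\widehat L_j$, leave-one-out selection returns $\widehat f_{\widehat\jmath}$, where $\widehat\jmath$ minimizes $\widehat L_j$.

Herbei and Wegkamp (2006) choose $(k,h)$ in this way, with $d=1/2$, in their Section 3. In their Section 4 they choose it by data splitting, with similar numerical results. Their Theorem 5 applies to a single split. Under a margin condition with exponent $\alpha$, it gives an oracle inequality with remainder of order $(\log M/n)^{(1+\alpha)/(2+\alpha)}$. We ask how far this guarantee extends to their first procedure, which has the advantage of training on the whole sample.

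Distribution-free analysis of $\widehat L$ goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Under restrictions on the kernel, the latter bound the mean squared error by $O(n^{-1/2})$; see also Devroye, Györfi, and Lugosi (1996, Chapter 24). By a union bound this justifies $M=o(\sqrt n)$ candidates.

No two-sided tail bound can give more. Take a constant kernel, $d=1/2$, $n$ even and fair coin labels. The labels tie with probability of order $n^{-1/2}$, and then $\widehat L=1$ while the risk is $1/2$. Nachum, Urbanke, and Weinberger (2025, 2026) develop this classical example into lower bounds for general cross-validation. Other related work includes Kearns and Ron (1999) on classes of finite VC dimension, Hall and Kang (2005) on smooth densities, Celisse and Mary-Huard (2018) on nearest neighbors, and the survey of Arlot and Celisse (2010).

The tie makes $\widehat L$ too large, whereas the expected risk of the selected rule suffers only from estimates that are too small. We show that an underestimate by a small fixed amount has worst-case probability $n^{-7/2+o(1)}$. This is far below the two-sided rate, but it is still polynomial, so it rules out any vanishing distribution-free remainder that depends only on $(\log M)/n$.

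The paper is organized as follows. Section 2 constructs the example. Section 3 proves a small-ball inequality for vectors in convex position. Section 4 uses it to obtain the matching bound for all non-negative kernels. Section 5 gives the consequence for selection.

Throughout, $c$ and $C$ are positive constants that depend only on the parameters fixed in the statement at hand, and $|\cdot|$ is the Euclidean norm.

## 2 A Gaussian example

The example rests on the function $|a-a'|^2-\frac12$ on $\mathbb Z^2\times\mathbb Z^2$. It is positive off the diagonal, so it can serve as a kernel there. Its sum over the sample depends on only a few integer statistics. When these take a prescribed value, the vote is slightly negative at every new point. At a sample point, leaving out the formal diagonal term $-\frac12$ makes the vote positive.

We first record a standard embedding.

**Lemma 1.** *Let $\mathcal U$ be a finite set.*

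*(a) Let $\kappa$ be a positive symmetric function on pairs of distinct points of $\mathcal U$. For every small enough $\zeta>0$ there is a map $x:\mathcal U\to\mathbb R^{\#\mathcal U}$ with $\exp\{-|x(u)-x(u')|^2\}=\zeta\kappa(u,u')$ for $u\ne u'$.*

*(b) Let $x_1,\dots,x_M$ map $\mathcal U$ into Euclidean spaces. There are a map $x$ into the product space and pairs $(k_j,h_j)$ such that $K_{k_j,h_j}(x(u),x(u'))$ is as close as we wish to $\exp\{-|x_j(u)-x_j(u')|^2\}$ for all $j,u,u'$.*

*Proof.* For (a), the matrix with diagonal entries $\frac12\log(1/\zeta)$ and off-diagonal entries $\frac12\log\kappa(u,u')$ is positive definite for small $\zeta$. Take it as a Gram matrix. For (b), put $x=(Bx_1,B^2x_2,\dots,B^Mx_M)$ and $h_j=B^j$, let $k_j$ be the last coordinate of block $j$, and take $B$ large. □

**Theorem 2.** *Fix $0<d\le1/2$. For all large $n$ there are a distribution on $\mathbb R^k\times\{0,1\}$ with $k\le Cn^{9/2}$, and $M\le Cn^{7/2}$ Gaussian kernels $K_{k_j,h_j}$, with the following properties.*

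*(i) $Y$ is a function of $X$.*

*(ii) The first rule, trained on any number of observations between $n/3$ and $n$, has expected risk at most $2/n$.*

*(iii) With probability at least $1/10$, every minimizer $j$ of $\widehat L_j$ satisfies $\widehat L_j=0$ and $L_d(\widehat f_j)\ge d/5$.*

*In particular, one of these kernels satisfies*

$$\mathbb P\{L_d(\widehat f)-\widehat L\ge d/5\}\ge cn^{-7/2}.\tag{2}$$

*Proof.* Let $N=\lceil\sqrt n\rceil$, $\Gamma=\{-N,\dots,N\}^2$ and $\mathcal U=\Gamma\cup\{o,p,g\}$. Let the law of $U$ spread mass $4/5$ uniformly over $\Gamma$, put mass $1/n$ on each of $p$ and $g$, and put the rest on $o$. Set $Y=\mathbb 1\{U\in\Gamma\}$.

We define the kernels on $\mathcal U$. Every decision used below follows from a strict inequality for a vote, and there are finitely many samples of size at most $n$. Lemma 1(b) therefore transfers the conclusions to kernels $K_{k_j,h_j}$ with $X=x(U)$.

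*The event.* Put $H=2N^2$ and

$$S_1=\sum_{i:Y_i=1}U_i\in\mathbb Z^2,\qquad S_2=\sum_{i:Y_i=1}(H+|U_i|^2)\in\mathbb Z.$$

Let $\mathcal T$ be the set of $(\tau,\theta)\in\mathbb Z^2\times\mathbb Z$ with $|\tau|\le C_0n$ and $|\theta-\mathbb ES_2|\le C_0n^{3/2}$. Then $\#\mathcal T\le Cn^{7/2}$. By Chebyshev's inequality, an absolute constant $C_0$ ensures $\mathbb P\{(S_1,S_2)\notin\mathcal T\}\le1/100$.

Let $\Omega$ be the event that $(S_1,S_2)\in\mathcal T$, that $p$ and $g$ each occur exactly once, that $o$ occurs at least twice, and that at least $n/2$ labels equal $1$. The condition on $p$ and $g$ has probability tending to $e^{-2}$. Hence $\mathbb P(\Omega)\ge1/10$ for large $n$.

*The first candidate.* It uses the single feature $n\mathbb 1\{U\in\Gamma\cup\{g\}\}$. Except with exponentially small probability, it predicts $1$ on $\Gamma\cup\{g\}$ and $0$ on $\{o,p\}$. This gives (ii). On $\Omega$ it misclassifies the left-out observation at $g$, so $\widehat L_1>0$.

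*The other candidates.* There is one for each $(\tau,\theta)\in\mathcal T$. Put $\omega=d/(1-d)$ and $\beta(a)=H-|a|^2+\frac12$. For distinct $a,a'\in\Gamma$ define the symmetric function

$$\begin{aligned}
\kappa(a,a')&=|a-a'|^2-\tfrac12,\qquad \kappa(a,o)=\omega\beta(a),\qquad \kappa(a,g)=\omega(|a|^2+1),\\
\kappa(a,p)&=\omega\big\{\theta+\tfrac14-2\langle a,\tau\rangle-(n-2)\beta(a)-|a|^2-1\big\},\\
\kappa(g,o)&=H-1,\qquad \kappa(g,p)=\theta+\tfrac14-(n-2)(H-1).
\end{aligned}$$

These numbers are positive for large $n$. Indeed, $\mathbb ES_2\ge\frac45n\cdot\frac83N^2=\frac{16}{15}nH$, so both $\kappa(a,p)/\omega$ and $\kappa(g,p)$ are at least $nH/15-O(n^{3/2})$.

Choose $\kappa(p,o)>(n/d)\max_a\kappa(a,p)$, and apply Lemma 1(a) with $n\zeta\max\kappa<d$. The resulting kernel equals $1$ on the diagonal and $\zeta\kappa$ off it. Any point of $\mathcal U$ that occurs in the training set is then classified correctly. On $\Omega$, the left-out observation at $p$ is classified correctly as well.

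Define

$$\Phi(a)=S_2-\theta-\tfrac14-2\langle a,S_1-\tau\rangle,$$

which is never zero on $\Gamma$. On $\Omega$ the point $o$ occurs $n-2-\sum_iY_i$ times. Expanding the squares gives:

- at a point $a\in\Gamma$ absent from the sample, $V_{1-d}(a)=\zeta d\,\Phi(a)$;
- at a point $a\in\Gamma$ that occurs once, the leave-one-out vote $V_{1-d}$ equals $\zeta d\,\{\Phi(a)+\frac12\}$;
- at $g$, the leave-one-out vote $V_d$ equals $\zeta d\,\Phi(0)$.

The candidate $(\tau,\theta)=(S_1,S_2)$ has $\Phi\equiv-\frac14$, and therefore $\widehat L=0$. So on $\Omega$ every minimizer has $\widehat L_j=0$, and it is not the first candidate. It classifies $g$ correctly, which forces $\Phi(0)<0$.

Since $\Phi(a)+\Phi(-a)=2\Phi(0)$, the function $\Phi$ is negative on at least half of $\Gamma$. The sample occupies at most $n\le\#\Gamma/4$ points. Thus $\widehat f_j\ne1$ on at least a quarter of $\Gamma$, and $L_d(\widehat f_j)\ge d/5$. This proves (iii), and a union bound gives (2). Finally, each block has $O(n)$ coordinates and $X$ determines $U$, which gives the bound on $k$ and (i). □

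**Remark.** Here $\eta\in\{0,1\}$, so the margin condition of Herbei and Wegkamp holds for every $\alpha$, with constant $d^{-\alpha}$. By (ii) and their Theorem 5, data splitting among the same candidates has expected risk $O(n^{-1+\delta})$ for every $\delta>0$. Leave-one-out selection has expected risk at least $d/50$.

## 3 Sums of vectors in convex position

The example uses the lattice points $(a,|a|^2)$ on a paraboloid in $\mathbb Z^3$. The same configuration underlies the non-averaging sets of Bosznay (1989). Pham and Zakharov (2024) proved the exponent of that construction optimal by combining additive structure with convexity. We use this general strategy for a different quantity, and rely on two published results.

**(NV)** *Nguyen and Vu (2011), sharpening Tao and Vu (2009).* Fix $A>0$ and $0<\gamma<1$. Let $u_1,\dots,u_m$ belong to a torsion-free abelian group, and let $\sigma_i$ be independent uniform signs. Suppose that $\rho=\sup_x\mathbb P\{\sum\sigma_iu_i=x\}\ge m^{-A}$. Then all but $\gamma m$ of the $u_i$ lie in a progression $\{\sum_{l\le q}z_lg_l:z_l\in\mathbb Z,\ |z_l|\le N_l\}$, where $q\le C$, the $N_l$ are positive integers, and

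$$\prod_{l\le q}(2N_l+1)\le C\rho^{-1}m^{-q/2}.$$

**(A)** *Andrews (1963).* For $s\ge2$, an $s$-dimensional convex polytope $P$ with $m$ vertices, all in $\mathbb Z^s$, has volume at least $c_sm^{(s+1)/(s-1)}$.

By averaging, some translate of $P$ contains at least $\mathrm{vol}(P)$ lattice points. The bound in (A) therefore also holds for the number of lattice points in $P-P$.

**Lemma 3.** *Fix $r\ge1$. Let $v_1,\dots,v_m\in\mathbb R^r$, $m\ge2$, and suppose that each $v_i$ is at distance at least $1$ from the convex hull of the others. For independent uniform signs $\sigma_i$ and all $x\in\mathbb R^r$, $z\in\mathbb Z$,*

$$\mathbb P\Big\{\Big|\sum\sigma_iv_i-x\Big|\le1,\ \sum\sigma_i=z\Big\}\le Cm^{-4}(\log m)^{r/2}.$$

*Proof.* Call this probability $\rho$. We may assume that $m$ is large and $\rho\ge m^{-4}$.

*Discretization.* Let $J=\lceil\sqrt m\rceil$, and round $v_i$ to a nearest point $\bar v_i$ of $J^{-1}\mathbb Z^r$. Form a list in $\mathbb R^{r+1}$ consisting of the vectors $(\bar v_i,1)$ and of $m$ copies of $(e_l/J,0)$ for each standard basis vector $e_l$ of $\mathbb R^r$.

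The random signed sum of this list has last coordinate $\sum\sigma_i$. By Hoeffding's inequality, its other coordinates are within $5\sqrt{\log m}$ of those of $\sum\sigma_iv_i$, except with probability $2rm^{-6}\le\rho/2$. So it takes some value with probability at least $c\rho(m\log m)^{-r/2}$.

Apply (NV), allowing $m/2$ exceptions. We obtain a linear map $\psi:\mathbb R^q\to\mathbb R^{r+1}$ and a box $\prod[-N_l,N_l]$ whose number $Q$ of integer points satisfies

$$Q\le C\rho^{-1}(\log m)^{r/2}m^{(r-q)/2}.\tag{3}$$

The box contains integer points $f_1,\dots,f_r$ with $\psi f_l=(e_l/J,0)$. For at least $m/2$ indices $i$, it also contains integer points $x_i$ with $\psi x_i=(\bar v_i,1)$. We keep only these indices.

*A coarser lattice.* This step removes the factor $m^{r/2}$ in (3). Give $\mathbb R^q$ the Euclidean norm $\|y\|^2=\sum y_l^2/(qN_l^2)$. The box lies in the unit ball, and a centered ball of constant radius contains at most $CQ$ integer points.

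Let $W$ be the span of the $f_l$, and let $\Pi$ be the orthogonal projection onto $W$. Since $W$ is a rational subspace of dimension $r$, the set $\Lambda_1=(\mathrm{Id}-\Pi)\mathbb Z^q$ is a lattice of rank $q-r$.

Identify $\mathbb R^r\times\{0\}$ with $\mathbb R^r$. The map $\psi$ sends the unit ball of $W$ onto an ellipsoid $\mathcal E\subset\mathbb R^r$. This ellipsoid contains all $\pm e_l/J$, so its semi-axes satisfy $a_1\ge\dots\ge a_r\ge1/(J\sqrt r)$.

Put $\tau=1/(10\sqrt r)$, and let $r'$ be the number of $a_l\ge\tau$. Let $\Lambda_2$ be the lattice generated by vectors of length $\tau$ along the first $r'$ axes. Round the principal coordinates of $\psi\Pi x_i\in\mathcal E$ toward zero to multiples of $\tau$. This gives $y_i\in\Lambda_2\cap\mathcal E$ with $|y_i-\psi\Pi x_i|\le1/10$. Set

$$p_i=((\mathrm{Id}-\Pi)x_i,\ y_i)\in\Lambda_1\times\Lambda_2.$$

The lattice $\Lambda_1\times\Lambda_2$ has rank $q'=q-r+r'$.

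The linear map $(y,y')\mapsto\psi y+y'$ sends $p_i$ to a point $(v_i',1)$ with $|v_i'-v_i|\le1/5$. No $v_i'$ lies in the convex hull of the others. Hence the $p_i$ are distinct vertices of their convex hull $P$. They also lie in an affine hyperplane, so $s=\dim P$ satisfies $2\le s\le q'-1$.

*Counting.* Let $n_1$ be the number of points of $\Lambda_1$ of norm at most $2$, and let $n_2=\#(\Lambda_2\cap2\mathcal E)\le C\prod_{l\le r'}a_l$. Then $P-P$ contains at most $n_1n_2$ lattice points. Applying (A) in the affine hull of $P$ gives

$$n_1n_2\ge cm^{(s+1)/(s-1)}.\tag{4}$$

For each point $y$ counted by $n_1$, the integer points of $y+W$ include a coset of the lattice generated by the $f_l$. The cells of that lattice have diameter at most $r$. At least $J^r\mathrm{vol}(\mathcal E)$ of them meet the unit ball of $y+W$ centered at $y$. So $y+W$ contains at least that many integer points of norm at most $r+3$.

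It follows that $n_1\prod_{l\le r}(Ja_l)\le CQ$. Since $Ja_l\ge c$ for every $l$, we obtain from (3)

$$n_1n_2\le CQJ^{-r'}\le C\rho^{-1}(\log m)^{r/2}m^{-q'/2}.$$

Combine this with (4) and $q'\ge s+1$. The lemma follows because

$$\frac{s+1}2+\frac{s+1}{s-1}=2+\frac{s-1}2+\frac2{s-1}\ge4.\qquad\square$$

Equality holds in the last display only for $s=3$, the dimension used in Section 2.

We will encode a uniformly random $m$-subset $I$ of $\{1,\dots,2m\}$ by signs, with $\sigma_b=1$ if and only if $b\in I$. These are independent signs conditioned on $\sum\sigma_b=0$, an event of probability at least $1/(2\sqrt m)$. Hence, for any event $B$,

$$\mathbb P(B)\le2\sqrt m\ \mathbb P_{\rm ind}\Big(B,\ \sum\sigma_b=0\Big),\tag{5}$$

where $\mathbb P_{\rm ind}$ refers to independent signs.

**Lemma 4.** *Fix $r\ge1$ and $\gamma>0$. Let $v_1,\dots,v_{2m}\in\mathbb R^r$, $m\ge2$, and $\mathcal A\subseteq\{1,\dots,2m\}$. For $a\in\mathcal A$ let $c_a\in\mathbb R^r$ and $\theta_a\in\mathbb R$, and suppose that*

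$$\langle c_a,v_b-v_a\rangle\ge1\quad\text{for all distinct }a,b\in\mathcal A.\tag{6}$$

*Let $I$ be a uniformly random $m$-subset, $G=\sum_{b\in I}v_b$, and $\mathcal A(G)=\{a\in\mathcal A:|\langle c_a,G\rangle-\theta_a|\le3\}$. Then*

$$\mathbb P\{\#\mathcal A(G)\ge\gamma m\}\le Cm^{-7/2}(\log m)^{r/2}.$$

*Proof.* We may assume that $m$ is large. Say that $(a_1,\dots,a_r)\in\mathcal A^r$ *covers* $a$ if $c_a=\sum\lambda_lc_{a_l}$ with all $|\lambda_l|\le1$. Call the tuple *rich* if it covers at least $\gamma m/(2r+2)$ elements of $\mathcal A$. Richness does not depend on $I$.

Among any $r+1$ indices, one is covered by the others: take a linear dependence and divide by its largest coefficient. By symmetry, a uniformly random tuple from $\mathcal A(G)^r$ covers on average at least a fraction $1/(r+1)$ of $\mathcal A(G)$. So if $\#\mathcal A(G)\ge\gamma m$, then $\mathcal A(G)^r$ contains at least $(\gamma m)^r/(2r+2)$ rich tuples. There are at most $(2m)^r$ tuples in all. By Markov's inequality, it suffices to bound the probability that one fixed rich tuple lies in $\mathcal A(G)^r$.

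For such a tuple put $v_b^*=\sqrt r\,(\langle c_{a_l},v_b\rangle)_{l\le r}$. If $a$ is covered with coefficient vector $\lambda$, then $|\lambda/\sqrt r|\le1$ and $\langle\lambda/\sqrt r,v_b^*-v_a^*\rangle\ge1$ for $b\in\mathcal A\setminus\{a\}$. Thus the vectors $v_a^*$ with $a$ covered satisfy the hypothesis of Lemma 3.

If the tuple lies in $\mathcal A(G)^r$, then $\sum\sigma_bv_b^*$ lies in a fixed ball of radius $6r$. Apply (5), condition on the signs of the indices that are not covered, cover the ball by $C$ unit balls, and use Lemma 3. □

## 4 General kernel rules

We now show that every substantial underestimate of the risk comes, up to negligible probability, from a configuration as in Lemma 4. The first task is to reduce an arbitrary kernel to one of bounded rank on a subsample. For this we use a third published result.

**(H)** *Halász (1977, Theorem 1).* Fix $r\ge1$ and $\gamma>0$. Let $b_1,\dots,b_\nu\in\mathbb R^r$, and suppose that for every unit vector $\xi$ at least $\gamma\nu$ of them satisfy $|\langle\xi,b_i\rangle|\ge1$. Then the random signed sum $\sum\sigma_ib_i$ falls in any given unit ball with probability at most $C\nu^{-r/2}$.

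In Lemmas 5 to 7 we fix $0<\delta<1/2$, assume that $n$ is large, and put

$$m=\lfloor n^{1-\delta}\rfloor,\qquad r=\lceil10/\delta\rceil,\qquad\lambda=\log n.$$

The *scatter matrix* of vectors $v_j$ with average $\bar v$ is $\sum(v_j-\bar v)(v_j-\bar v)^\top$.

**Lemma 5.** *Consider independent, identically distributed vectors in $\mathbb R^r$ with an arbitrary law. Let $\Sigma$ be the scatter matrix of $2m-1$ of them, and let $A$ be the sum of $n-m$ others. Call $\Sigma$ exceptional if it is nonsingular and*

$$\sup_x\mathbb P\{|\Sigma^{-1/2}(A-x)|\le\lambda^2\mid\Sigma\}>n^{-4}.$$

*For $n\ge n_0(\delta)$, the probability that $\Sigma$ is exceptional is at most $4r/\lambda$.*

*Proof.* Let $J=\lceil\lambda\rceil$, let $\Sigma_1,\dots,\Sigma_J$ be independent copies of $\Sigma_0=\Sigma$, and let $S=\sum_{j=0}^J\Sigma_j$, with pseudo-inverse $S^+$. The numbers $\mathrm{tr}(S^+\Sigma_j)$ are non-negative and exchangeable, and their sum is at most $r$. If $\mathrm{tr}(S^+\Sigma_0)\le1/2$, then $\Sigma\preceq\Sigma_1+\dots+\Sigma_J$. Two applications of Markov's inequality show that

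$$\mathbb P\{\Sigma\preceq\Sigma_1+\dots+\Sigma_J\mid\Sigma\}\ge1/2\tag{7}$$

with probability at least $1-4r/\lambda$.

Fix a nonsingular $\Sigma$ satisfying (7). We show that it is not exceptional. After a linear change of variables, $\Sigma$ is the identity.

Put $N=J(2m-1)$, and let $v_j,v_j'$ be fresh vectors. By (7), for every unit vector $\xi$ and real $t$, we have $\sum_{j\le N}(\langle\xi,v_j\rangle-t)^2\ge1$ with probability at least $1/2$. Hence $N\,\mathbb E\min\{1,(\langle\xi,v_1\rangle-t)^2\}\ge1/2$. Integrating over $t=\langle\xi,v_1'\rangle$, we find that

$$\sum_{j\le N}\min\{1,\langle\xi,v_j-v_j'\rangle^2\}$$

has mean at least $1/2$. Its variance is at most its mean. By the Paley–Zygmund inequality, it is at least $1/4$ with probability at least $1/12$.

Let $b=\frac12\sum_{j\le N}(v_j-v_j')$. The same inequality, applied to the signs of the symmetric variables $\langle\xi,v_j-v_j'\rangle$, gives

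$$\mathbb P\{|\langle\xi,b\rangle|\ge1/8\}\ge\tfrac1{12}\cdot\tfrac3{16}=\tfrac1{64}.$$

From the terms of $A$, form $\nu=\lfloor(n-m)/(2N)\rfloor\ge cn^\delta/\lambda$ disjoint groups of size $2N$, and exchange the two halves of each group at random. Let $b_i$ be the difference of the two half-sums in group $i$, divided by two. To make this exchange act on the sum, pair each of the first $\nu N$ terms of $A$ with an independent copy instead, so that each group consists of $N$ terms of $A$ and their $N$ copies. Then $A$ has the law of $A_0+\sum_{i\le\nu}\sigma_ib_i$. Here the $b_i$ are independent copies of $b$, the vector $A_0$ is half the total of all groups plus the remaining terms of $A$, and the signs are independent of $(A_0,b_1,\dots,b_\nu)$.

Apply the Vapnik–Chervonenkis inequality to slabs. Except with probability $Ce^{-c\nu}$, every unit vector $\xi$ satisfies $|\langle\xi,b_i\rangle|\ge1/8$ for at least $\nu/128$ indices. By (H), the supremum in the lemma is at most $C\lambda^{2r}\nu^{-r/2}+Ce^{-c\nu}$. This is below $n^{-4}$ for large $n$, because $\delta r/2\ge5$. □

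Let $w(z,z')$ be any measurable real function of two observations, and put

$$F(z)=\sum_{j=1}^nw(z,Z_j).$$

Let $Z_1',Z_2',\dots$ and $T_0,T_1,\dots$ be further independent observations. Let $\mathcal S$ be the $\sigma$-field generated by the unordered sample $Z_1,\dots,Z_n$.

Evaluate $w(z,\cdot)$ at $Z_1,\dots,Z_m,Z_1',\dots,Z_{m-1}'$ and subtract the average of these values. Call the result $u(z)\in\mathbb R^{2m-1}$. We say that $z$ is *resolved* by a finite collection $\mathcal T$ of observations if

$$|F(z)|\ge6\lambda\,\mathrm{dist}\big(u(z),\ \mathrm{span}\{u(T):T\in\mathcal T\}\big).\tag{8}$$

Enlarging $\mathcal T$ preserves this property.

**Lemma 6.** *For every $\beta>0$ there are $s\ge1$ and $C$, depending only on $\beta$ and $\delta$, such that with probability at least $1-Cn^{-4}$,*

$$\mathbb P\{T_0\text{ is not resolved by }T_1,\dots,T_s\mid\mathcal S\}\le\beta.$$

*Proof.* Take $s\ge r$ with $r/(s+1)\le\beta/3$. Select points from $T_0,\dots,T_s$ one at a time. At each step, among the points not resolved by those already selected, take one that minimizes the ratio of $|F|$ to the distance in (8). Let $B$ be the event that $r$ steps can be made.

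Outside $B$, fewer than $r$ of the $s+1$ points fail to be resolved by the other $s$. By exchangeability, the conditional probability in the lemma is at most $\beta/3+\mathbb P(B|\mathcal S)$.

On $B$, let $u_1,\dots,u_r$ and $\mathbf F=(F_1,\dots,F_r)$ be the values of $u$ and $F$ at the selected points. Gram–Schmidt orthogonalization writes the Gram matrix of the $u_l$ as $\Sigma=DD^\top$, where $D$ is lower triangular with positive diagonal. The selection rule gives

$$\frac{|F_l|}{D_{ll}}<6\lambda,\qquad |D_{li}|\frac{|F_i|}{D_{ii}}\le|F_l|\quad(i<l).$$

The second inequality holds because the $l$-th point was eligible at step $i$, and its distance at that step was at least $|D_{li}|$.

For $y=D^{-1}\mathbf F$, forward substitution and induction give $|y_l|\le2^{l-1}|F_l|/D_{ll}$. Consequently

$$|\Sigma^{-1/2}\mathbf F|=|y|\le6\cdot2^r\lambda\le\lambda^2.\tag{9}$$

Now fix $r$ distinct indices $i_1,\dots,i_r$ and condition on the corresponding $T$'s. The Gram matrix $\Sigma$ of this tuple is the scatter matrix of the vectors $v(Z)=(w(T_{i_l},Z))_{l\le r}$ over the $2m-1$ observations that define $u$. Moreover, $\mathbf F$ equals $\sum_{j>m}v(Z_j)$ plus a function of those observations. So Lemma 5 applies.

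We have $B\subseteq B_1\cup B_2$, where $B_1$ says that some tuple has an exceptional $\Sigma$, and $B_2$ says that some tuple has a nonsingular, non-exceptional $\Sigma$ with $|\Sigma^{-1/2}\mathbf F|\le\lambda^2$.

First, $\mathbb P(B_2)\le(s+1)^rn^{-4}$. By Markov's inequality, $\mathbb P(B_2|\mathcal S)\le\beta/3$ except with probability $Cn^{-4}$.

Second, $B_1$ involves the sample only through $Z_1,\dots,Z_m$. So $\mathbb P(B_1|\mathcal S)$ is a $U$-statistic of order $m$, with kernel in $[0,1]$ and mean at most $C/\lambda$. By Hoeffding (1963), such a statistic exceeds its mean by $x$ with probability at most $\exp(-2\lfloor n/m\rfloor x^2)$. Thus it exceeds $\beta/3$ with probability at most $\exp(-cn^\delta)$. □

**Lemma 7.** *Fix $\varepsilon>0$. Let $E$ be a measurable set with $w\ge0$ on $E\times E$, and let $\mathcal H$ be $(-\infty,0)$ or $(-\infty,0]$. Put*

$$O=\mathbb P\{T_0\in E,\ F(T_0)\in\mathcal H\mid\mathcal S\}-\frac1n\sum_{i=1}^n\mathbb 1\Big\{Z_i\in E,\ \sum_{j\ne i}w(Z_i,Z_j)\in\mathcal H\Big\}.$$

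*Then $\mathbb P\{O>\varepsilon\}\le Cn^{-7/2+4\delta}$, where $C$ depends only on $\varepsilon$ and $\delta$.*

*Proof.* Put $\gamma=\varepsilon/10$, and take $s$ from Lemma 6 with $\beta=\gamma/4$.

*Symmetrization.* Form a pool of the *real* points $Z_1,\dots,Z_m$ and the *ghost* points $Z_1',\dots,Z_m'$. The vote of a ghost $Z_i'$ is $F(Z_i')$, and the vote of a real point $Z_i$ is $\sum_{j\ne i}w(Z_i,Z_j)$. A pool point is a *miss* if it lies in $E$ and its vote lies in $\mathcal H$. A ghost is called resolved if (8) holds for it with $\mathcal T=\{T_1,\dots,T_s\}$ and with $u$ computed on the other $2m-1$ pool points.

Let $\Omega$ be the event that at most $\gamma m$ ghosts are unresolved and that ghost misses outnumber real misses by at least $5\gamma m$.

Given $\mathcal S$, the two numbers of misses are independent, one binomial and one hypergeometric. Their difference has mean $mO$ and variance at most $m/2$. Suppose that $O>\varepsilon$ and that the conclusion of Lemma 6 holds. Then the inequalities of Chebyshev and Markov give $\mathbb P(\Omega|\mathcal S)\ge1/2$. Therefore

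$$\mathbb P\{O>\varepsilon\}\le2\,\mathbb P(\Omega)+Cn^{-4}.\tag{10}$$

*Linearization.* List the pool in uniformly random order as $z_1,\dots,z_{2m}$. Condition on this list, on $T_1,\dots,T_s$ and on $Z_{m+1},\dots,Z_n$. The set $I$ of real indices is then a uniformly random $m$-subset. Put

$$v_b=(w(T_l,z_b))_{l\le s}\in\mathbb R^s,\qquad G=\sum_{b\in I}v_b.$$

For each $a$, fit an affine function $\varphi_a$ on $\mathbb R^s$ by least squares:

$$w(z_a,z_b)=\varphi_a(v_b)+e_{ab},\qquad b\ne a.$$

Set $e_{aa}=0$ and $\rho_a=(\sum_be_{ab}^2)^{1/2}$. Then $\sum_be_{ab}=0$, and for a ghost $\rho_a$ is the distance in (8). Neither the fits nor the residuals depend on $I$. Define

$$\Phi_a=\sum_{j>m}w(z_a,Z_j)+\sum_{b\in I}\varphi_a(v_b),\qquad g_a=-\varphi_a(v_a),\qquad\xi_a=\sum_{b\in I}e_{ab}=\frac12\sum_b\sigma_be_{ab}.$$

Each $\Phi_a$ is a fixed affine function of $G$. The vote of $z_a$ is

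$$F_a=\Phi_a+g_a\mathbb 1\{a\in I\}+\xi_a.\tag{11}$$

Consider the sets

$$\mathcal B=\{a:|\Phi_a|<5\lambda\rho_a\},\qquad\mathcal M=\{a:z_a\in E,\ \Phi_a\in\mathcal H\}.$$

They are determined by the signs of $6m$ affine functions of $G\in\mathbb R^s$, so they take at most $Cm^s$ values. By (5), Hoeffding's inequality and a union bound, the following two statements hold except with probability $n^{-4}$:

- $|\xi_a|\le\lambda\rho_a$ for all $a$;
- in each of $\mathcal B$ and $\mathcal M$, the numbers of real and ghost indices differ by at most $\gamma m$.

Assume both statements and $\Omega$. A ghost in $\mathcal B$ has $|F_a|<6\lambda\rho_a$ and is unresolved. So $\mathcal B$ contains at most $\gamma m$ ghost indices and at most $2\gamma m$ real ones.

By (11), a ghost outside $\mathcal B$ is a miss exactly when it belongs to $\mathcal M$. Hence there are at most $\#(\mathcal M\cap I)+2\gamma m$ ghost misses. On $\Omega$, at least $3\gamma m$ indices in $\mathcal M\cap I$ are therefore not misses. At least $\gamma m$ of these lie outside $\mathcal B$.

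*Convex position.* Each of these indices satisfies $\Phi_a\le0\le F_a$, $\Phi_a<F_a$ and $|\Phi_a|\ge5\lambda\rho_a$. By (11),

$$g_a\ge|\Phi_a|-\lambda\rho_a\ge\max\{\tfrac45|\Phi_a|,\ 4\lambda\rho_a\}.\tag{12}$$

Also $g_a>0$: this follows from (12) if $\rho_a>0$, and from $g_a=F_a-\Phi_a$ if $\rho_a=0$. So these indices belong to

$$\mathcal A=\{a:z_a\in E,\ g_a>0,\ g_a\ge2\rho_a\},$$

a set that does not depend on $I$.

We now use the sign condition on $w$. For distinct $a,b\in\mathcal A$,

$$\varphi_a(v_b)-\varphi_a(v_a)=w(z_a,z_b)-e_{ab}+g_a\ge g_a-\rho_a\ge g_a/2.$$

Thus (6) holds with $c_a=2\nabla\varphi_a/g_a$. We can write $2\Phi_a/g_a=\langle c_a,G\rangle-\theta_a$ with $\theta_a$ not depending on $I$. Then (12) shows that $\#\mathcal A(G)\ge\gamma m$.

Lemma 4, in dimension $s$, yields $\mathbb P(\Omega)\le Cm^{-7/2}(\log m)^{s/2}+n^{-4}$. Together with (10) this proves the lemma. □

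**Theorem 8.** *For all $\varepsilon,\delta>0$ there is a constant $C(\varepsilon,\delta)$ such that, for every feature space, distribution, non-negative kernel, $0<d\le1/2$ and $n\ge2$,*

$$\mathbb P\{L_d(\widehat f)-\widehat L>\varepsilon\}\le C(\varepsilon,\delta)\,n^{-7/2+\delta}.$$

*Proof.* We may assume $\delta<1$. Since $V_{1-d}\le V_d$, definition (1) gives

$$\begin{aligned}\ell(\widehat f,1)&=(1-d)\mathbb 1\{V_d<0\}+d\,\mathbb 1\{V_{1-d}\le0\},\\ \ell(\widehat f,0)&=d\,\mathbb 1\{-V_d\le0\}+(1-d)\mathbb 1\{-V_{1-d}<0\}.\end{aligned}$$

Hence $L_d(\widehat f)-\widehat L$ is a combination of four quantities $O$ as in Lemma 7, with non-negative weights that sum to $2$. In each of them, $E$ is the set of observations with a given label $y_0$, and

$$w\big((x,y),(x',y')\big)=(2y_0-1)K(x,x')(y'-t),\qquad t\in\{d,1-d\}.$$

This function is non-negative on $E\times E$. Apply Lemma 7 with $\varepsilon/2$ and $\delta/4$. Small values of $n$ are absorbed by the constant. □

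By (2), the exponent $7/2$ cannot be increased for any $\varepsilon<d/5$.

## 5 The number of candidates

Define the worst-case cost of leave-one-out selection by

$$\mathcal R_n(M)=\sup\Big\{\mathbb EL_d(\widehat f_{\widehat\jmath})-\min_{j\le M}\mathbb EL_d(\widehat f_{j,-n})\Big\}.$$

The supremum runs over all feature spaces, distributions and lists of $M$ non-negative kernels. Ties may be broken in any way. The benchmark is trained on $n-1$ observations, the sample size for which $\widehat L_j$ is unbiased.

**Theorem 9.** *Fix $0<d\le1/2$.*

*(a) If $M_n\le n^{7/2-\delta}$ for some $\delta>0$, then $\limsup_n\mathcal R_n(M_n)\le0$.*

*(b) If $M_n\ge Cn^{7/2}$, with $C$ as in Theorem 2, then $\liminf_n\mathcal R_n(M_n)\ge d/50$. This remains true if the supremum is restricted to Gaussian kernels and noiseless labels.*

*Proof.* For every $j$ and every $\varepsilon>0$,

$$L_d(\widehat f_{\widehat\jmath})\le\widehat L_j+\varepsilon+\sum_{l\le M_n}\mathbb 1\{L_d(\widehat f_l)-\widehat L_l>\varepsilon\}.$$

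Take expectations, use $\mathbb E\widehat L_j=\mathbb EL_d(\widehat f_{j,-n})$, and apply Theorem 8 with $\delta/2$. This gives $\mathcal R_n(M_n)\le\varepsilon+C(\varepsilon,\delta/2)n^{-\delta/2}$, which proves (a).

For (b), extend the list in Theorem 2 with copies of the first kernel. Then $\mathcal R_n(M_n)\ge d/50-2/n$ for large $n$. □

**Remark.** Part (a) covers, for example, a search over $n$ dimensions and $n^2$ bandwidths, for any non-negative kernel and any distribution. Part (b) shows that the logarithmic dependence on $M$ in Theorem 5 of Herbei and Wegkamp does not extend to leave-one-out selection, even under their strongest margin condition.

The results have three limitations. The example depends on $n$ and needs growing dimension, so it gives no lower bound for a fixed distribution or a fixed dimension. We have not tracked the dependence of $C(\varepsilon,\delta)$ on $\varepsilon$, so part (a) comes without a rate. Finally, a factor $n^{o(1)}$ separates the upper and lower bounds.

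## References

[1] Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the American Mathematical Society* **106**, 270–279.

[2] Arlot, S. and Celisse, A. (2010). A survey of cross-validation procedures for model selection. *Statistics Surveys* **4**, 40–79.

[3] Bosznay, Á. P. (1989). On the lower estimation of non-averaging sets. *Acta Mathematica Hungarica* **53**, 155–157.

[4] Celisse, A. and Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *Journal of Machine Learning Research* **19**. arXiv:1508.04905.

[5] Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory* **16**, 41–46.

[6] Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

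[7] Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory* **25**, 601–604.

[8] Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* **8**, 197–211.

[9] Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Annals of Statistics* **33**, 284–306.

[10] Herbei, R. and Wegkamp, M. H. (2006). Classification with reject option. *Canadian Journal of Statistics* **34**, 709–721. Section and theorem numbers refer to the version of June 21, 2005.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[12] Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* **11**, 1427–1453.

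[13] Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[14] Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[15] Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics* **226**, 5298–5319.

[16] Pham, H. T. and Zakharov, D. (2024). Sharp bound for the Erdős–Straus non-averaging set problem. arXiv:2410.14624.

[17] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* **6**, 506–514.

[18] Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics* **169**, 595–632.
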